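# Stalling of conical algorithms with ω-subdivisions at degenerate vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conical algorithm with ω-subdivisions for concave minimization over a polytope stops for every tolerance $\varepsilon>0$, even if the apex of the cones is a degenerate vertex. We study the number $N(\varepsilon)$ of cones generated from a fixed initial cone as $\varepsilon\to0$. This number is bounded if the apex is nondegenerate and is the unique global minimizer, and the initial cone is spanned by its edges. At a degenerate apex boundedness fails even for linear objectives. For each $n\ge8$ we give a linear program with $n$ nonnegative variables, five constraints and a unique optimum for which, starting from the orthant, $N(\varepsilon)\ge\varepsilon^{-(n-7)/4}$ for small $\varepsilon$.

There is also a sharp threshold. Let the unit simplex be cut by $\sigma$ constraints through the origin, let the initial cone be the orthant, and let the subproblems return vertices. If $\sigma\le3$, then $N(\varepsilon)$ is bounded by a function of $n$ for every objective. For each fixed $\sigma\ge4$, a natural random linear program has $N(\varepsilon)=\varepsilon^{-\Theta(n)}$ with probability exponentially close to one.

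**Key words.** concave optimization – conical algorithms – ω-subdivisions – degeneracy – lower bounds

## 1. Introduction

Let $P\subset\mathbb R^n$ be a full-dimensional polytope and let $f:\mathbb R^n\to\mathbb R$ be a concave function whose level sets $\{x: f(x)\ge\gamma\}$ are bounded. This paper concerns the solution of

$$\min_{x\in P}f(x)$$

by conical algorithms, which go back to Tuy [14] and are surveyed in [4]. These algorithms cover $P$ by cones with a common apex and solve a linear program over each cone. In an ω-subdivision a cone is split along the solution of its linear program.

For a long time it was not known whether ω-subdivisions alone suffice. Locatelli [9] and, independently, Jaumard and Meyer [5, 6] proved finiteness for every tolerance $\varepsilon>0$ and convergence for $\varepsilon=0$. Kuno and Ishihama [8] gave a further proof. For the related simplicial algorithm, Locatelli and Raber proved convergence [10]. They also proved exact finiteness under assumptions which include that each vertex of the initial simplex violates at most one constraint [11]. These results are qualitative, and we know of no published lower bound on the number of ω-subdivisions in terms of $\varepsilon$.

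The finiteness theorem of [9] differs from that of [5, 6] in allowing a degenerate apex. This is possible because, for $\varepsilon>0$, any simplicial cone containing $P$ can be the initial cone. Nondegeneracy is assumed in [9] only for $\varepsilon=0$, and only so that the algorithm can be started. One may therefore hope that degeneracy has no effect on the later work of the algorithm.

We show that it has a large effect. At a unique, nondegenerate minimizer, with the cone of the edges as initial cone, finiteness can be improved to a bound independent of $\varepsilon$. At a degenerate minimizer no such improvement is possible. With the dimension, the data and the initial cone all fixed, the number of cones can be exponential in the number of required digits, even for a linear program with a unique solution. We call this *stalling*.

Stalling recalls the cycling of the simplex method, whose smallest examples are studied in [2, 12]. From that literature we borrow the idea of an example that reproduces itself after a shift of indices. Stalling is stable under perturbation of the coefficients, and it occurs with high probability in a random model with four or more excess constraints at the apex. For pyramids, with subproblems solved at vertices, three excess constraints never cause it.

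Section 2 describes the algorithm. Section 3 states the results and explains how they are connected. The proofs are in the appendix.

## 2. Description of the conical algorithm

We use the version in [9], which has two phases.

**Phase I.** A local search produces a vertex that is no worse than its neighbours. We take this vertex as the origin and assume $f(0)=0$. A cone $C_0=\operatorname{cone}\{d_1,\dots,d_n\}\supset P$ with linearly independent generators is chosen.

For $x\in C_0$ put

$$g(x)=g_\varepsilon(x)=\inf\{t>0: f(x/t)\ge-\varepsilon\}.$$

For $x\neq0$, the point $x/g(x)$ is the usual extension of $x$ to the level $-\varepsilon$. The function $g$ is convex and positively homogeneous, and it is finite if $\varepsilon>0$. We call $C_0$ *admissible* if for each $j$ there is $t>0$ with $f(td_j)\ge0$. The tolerance $\varepsilon=0$ is allowed only in this case. At a nondegenerate vertex, the cone spanned by the edges is admissible.

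For a cone $C$ with linearly independent generators $q_j$, let $\ell_C$ be the linear function on its span with $\ell_C(q_j)=g(q_j)$. It does not depend on the scaling of the generators, and in [9] it is written $eQ^{-1}x$. The *subproblem* of $C$ is

$$\mu(C)=\max\{\ell_C(x):x\in P\cap C\}.$$

The *support* of a point of $C$ is the set of generators that have a positive coefficient in it. A *face* of $C$ is a cone spanned by some of its generators.

**Phase II.** Starting with $C_0$, repeat the following steps.

1. For each new cone $C$, compute $\mu(C)$ and an optimal solution $\omega(C)$. If $f(\omega(C))<0$, return to Phase I from that point.
2. Discard the cones with $\mu(C)\le1$. If no cone remains, stop: the origin is $\varepsilon$-optimal.
3. Select a remaining cone $C$ and replace it by its children. There is one child for each generator in the support of $\omega(C)$, obtained by exchanging that generator for $\omega(C)$.

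We write $N(\varepsilon)$ for the number of cones generated in one execution of Phase II. The cone $C_0$ is kept fixed as $\varepsilon$ varies. Our bounds hold for every selection rule. They also hold for every choice among optimal solutions, except where we require *basic solutions*, meaning that $\omega(C)$ is always a vertex of $P\cap C$.

If the origin is a global minimizer, Phase II never returns to Phase I, and $g\le1$ on $P$. By convexity, $\ell_{C'}\le\ell_C$ on every child $C'$ of $C$.

Several results concern pyramids

$$P=\{x\in C_0: Bx\ge0,\ hx\le1\},\qquad B\in\mathbb R^{\sigma\times n},\tag{1}$$

where the linear function $h$ is nonnegative on $C_0$. Here $\sigma$ counts the constraints active at the apex in excess of the $n$ that define $C_0$. We write $\mathbf 1$ for a vector of ones.

## 3. The main results and the ideas of the proofs

We first locate the only possible source of stalling at a unique minimizer. Let

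$$G(\varepsilon)=\max\{2,g_\varepsilon(d_1),\dots,g_\varepsilon(d_n)\}.$$

**Theorem 1.** *Let $P=\{x\in C_0:Ax\le b\}$, where $A$ has $m\ge2$ rows, and let the origin be the unique global minimizer. There is a constant $K$, independent of $\varepsilon$, such that each nested sequence of generated cones involves at most*

$$30\,m^3n\ln G(\varepsilon)+K$$

*subdivisions. In particular:*

*(a) if $C_0$ is admissible, then $N(\varepsilon)$ is bounded over all $\varepsilon\ge0$;*

*(b) for any $C_0$, with basic solutions, $N(\varepsilon)=O(\varepsilon^{-30m^3n\ln m})$ as $\varepsilon\to0$.*

*Proof.* See Appendix A. □

Narrow cones cause no difficulty, whether or not $C_0$ is admissible.

**Observation 1.** *If the origin is the unique global minimizer, there is $\alpha>0$, independent of $\varepsilon$, such that $\mu(C)\le1$ for every cone $C\subset C_0$ whose unit generators are within distance $\alpha$ of each other.*

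*Proof.* See Appendix A. □

Under repeated bisection of a longest edge, the diameters of simplices tend to zero uniformly in the depth [7]. Hence the bisection algorithm [13], applied to a section of $C_0$ that does not depend on $\varepsilon$, generates a bounded number of cones at a unique minimizer. We now show that ω-subdivision does not share this property.

Consider (1) with $\sigma\ge4$, and let $s(x)=(s_0(x),\dots,s_3(x))$ consist of the first four entries of $Bx$. Let $e_0,\dots,e_3$ be the unit vectors of $\mathbb R^4$, with indices read modulo 4, and put

$$w_i=-12e_i-e_{i+1}+e_{i+2}.$$

Suppose that $C_0$ has four generators $z_i$ with $s(z_i)=w_i$ and $hz_i=0$, along which $f$ decreases at the same rate. Then $g(z_i)$ has order $1/\varepsilon$, so a subproblem essentially maximizes the total weight on the $z_i$. These directions are infeasible, and must be paid for with the slack of other generators.

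Suppose that two other generators have slacks $e_t/p_t$ and $e_{t+1}/p_{t+1}$, with $p_{t+1}=4p_t$. The optimal solution then combines them with $z_t$, and its slack is $e_{t+2}/p_{t+2}$, where

$$p_{t+2}=12p_t+p_{t+1}=4p_{t+1}.$$

So the configuration reappears in a child, with indices shifted by one and slacks divided by four. This continues until the slacks have order $\varepsilon$. If several generators of each kind are present, it continues in several children. The next theorem is a stable form of this mechanism.

**Theorem 2.** *There is an absolute constant $\delta>0$ with the following property. Let $P$ be given by (1) with $\sigma\ge4$, and let the origin be a global minimizer. Suppose that $C_0$ has distinct, suitably scaled generators $z_0,\dots,z_3,y_1,\dots,y_\nu$, with $\nu\ge3$, such that*

1. *$\|s(z_i)-w_i\|_\infty\le\delta$, $s_{i+3}(z_i)\ge0$ and $hz_i\le\delta$ for all $i$;*
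2. *$hy_j=1$ and $s(y_j)\ge0$ for all $j$, $\|s(y_1)-4e_0\|_\infty\le\delta$, and $\|s(y_j)-e_1\|_\infty\le\delta$ for $j\ge2$;*
3. *the other $\sigma-4$ rows of $B$ are nonnegative on these generators;*
4. *for some $\chi>0$, the directional derivatives satisfy $|f'(0;z_i)+\chi|\le\delta\chi$ for all $i$.*

*Then $N(\varepsilon)\ge\varepsilon^{-(\nu-2)/4}$ for all sufficiently small $\varepsilon>0$.*

*Proof.* See Appendix B. □

Nothing is assumed about the remaining generators of $C_0$. As Lemma 2 will show, they can delay the subdivision of a face but cannot prevent it.

For an explicit instance, let $n\ge8$ and consider

$$
\begin{aligned}
\min\quad &cx=-(x_1+\dots+x_4)+(x_5+\dots+x_n)\\
&12x_1-x_3+x_4\le 4x_5+x_6\\
&x_1+12x_2-x_4\le x_6+x_7+\dots+x_n\\
&-x_1+x_2+12x_3\le x_6\\
&-x_2+x_3+12x_4\le x_6\\
&x_5+\dots+x_n\le1,\qquad x\ge0.
\end{aligned}\tag{2}
$$

The sum of the first four constraints gives $x_1+\dots+x_4\le\frac13(x_5+\dots+x_n)$. Hence the feasible set $P$ is bounded, and $cx\ge\frac23(x_5+\dots+x_n)>0$ on $P\setminus\{0\}$. The sixth unit vector satisfies those four constraints strictly, so $P$ is full-dimensional.

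To obtain bounded level sets we take $f(x)=\min\{cx,\,3-\|x\|_1\}$, which equals $cx$ on a neighbourhood of $P$. We may also take the strictly concave function $f(x)=cx-\frac14\|x\|_2^2$. By the same estimates, it too is positive on $P\setminus\{0\}$.

**Corollary 1.** *For either objective, the origin is the unique global minimizer over the polytope in (2). If $C_0=\mathbb R^n_+$, then $N(\varepsilon)\ge\varepsilon^{-(n-7)/4}$ for all sufficiently small $\varepsilon>0$.*

*Proof.* Take the unit vectors of $x_1,\dots,x_4$ as the $z_i$, and those of $x_5,x_7,\dots,x_n$ as the $y_j$. The assumptions of Theorem 2 hold with no error, with $\chi=1$ and $\nu=n-5$. □

Since Theorem 2 tolerates both errors and arbitrary further generators, it applies to random problems. Let $C_0=\mathbb R^n_+$. By linear programming duality, if $f$ is differentiable at the origin and is minimized there, then $\nabla f(0)=\pi B+\bar c$ with $\pi,\bar c\ge0$. We fix positive multipliers $\pi$ and draw $B$ at random.

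**Theorem 3.** *Fix $\sigma\ge4$, a positive vector $\pi\in\mathbb R^\sigma$, and a distribution on $\mathbb R^\sigma$ with everywhere positive density. Let*

$$P=\{x\in\mathbb R^n_+:Bx\ge0,\ \mathbf 1x\le1\},\qquad C_0=\mathbb R^n_+,$$

*where the columns of $B$ are drawn independently from this distribution. There are $\kappa,\kappa'>0$ such that, for large $n$, the following holds with probability at least $1-\exp(-\kappa n)$.*

*For every $f$ that has the origin as a global minimizer on $P$ and satisfies $\nabla f(0)=\pi B+\bar c$ with $0\le\bar c\le\mathbf 1$,*

$$N(\varepsilon)\ge\varepsilon^{-\kappa n}\quad\text{for all sufficiently small }\varepsilon>0.$$

*If the minimizer is unique and basic solutions are used, then also $N(\varepsilon)\le\varepsilon^{-\kappa'n}$ for all sufficiently small $\varepsilon>0$.*

*Proof.* See Appendix C. □

An example is the linear program with Gaussian $B$ whose objective $\mathbf 1x+\mathbf 1Bx$ is the sum of the variables and of the slacks in $Bx\ge0$, truncated outside $P$ as above. Its solution is evident, yet the algorithm needs $\varepsilon^{-\Theta(n)}$ cones to confirm it. The constant $\kappa$ given by the proof is very small, so the statement is an asymptotic one.

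The number four in Theorems 2 and 3 cannot be lowered.

**Theorem 4.** *Let $P$ be given by (1) with $\sigma\le3$, and let basic solutions be used. For every $f$ and every allowed $\varepsilon\ge0$, each nested sequence of generated cones involves at most $8(n+1)^4$ subdivisions. Hence $N(\varepsilon)$ is bounded by a function of $n$ alone.*

*Proof.* See Appendix D. □

This theorem needs neither uniqueness of the minimizer nor global optimality of the origin.

Two limits of these results should be noted. First, the lower bounds concern a given initial cone. If $f$ is differentiable at its unique minimizer, a better cone exists. Indeed, $\nabla f(0)x\ge f(x)>0$ on $P\setminus\{0\}$, so the feasible directions with $\nabla f(0)x=1$ form a polytope. Any $(n-1)$-simplex in that hyperplane containing this polytope spans an admissible cone, and Theorem 1(a) applies. For nonsmooth $f$ an admissible cone need not exist, and we do not know whether some instance stalls for every initial cone. Second, Theorem 4 is proved only for pyramids and basic solutions.

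## Appendix

In Appendices A and D we consider a nested sequence $C_0\supset C_1\supset\cdots$, in which *step* $k$ subdivides $C_k$ and passes to its child $C_{k+1}$. We write $\ell_k,\mu_k,\omega_k$ for $\ell_{C_k},\mu(C_k),\omega(C_k)$. The values $\mu_k$ are nonincreasing, and at each step $g(\omega_k)\le1<\mu_k$. A generator is either *initial*, that is, some $d_j$, or *inserted*, that is, some $\omega_i$.

## Appendix A. Proof of Theorem 1

Throughout this section, constants may depend on $A,b,f$ and the $d_j$, but not on $\varepsilon$. Note that $b\ge0$. The compact set

$$P^+=\{x\in P:(Ax)_r=b_r\text{ for some }r\text{ with }b_r>0\}$$

does not contain the origin, so $f$ is positive on it. By continuity, there is $\theta\in(0,1)$ with $f(x/\theta)>0$ on $P^+$. Each $\omega_k$ lies in $P^+$, since otherwise a larger multiple of it would be feasible. Hence

$$g(\omega_k)\le\theta.\tag{3}$$

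As in [5, 6, 8], we use the duals of the subproblems. An optimal dual solution for $C_k$ is a vector $u_k\ge0$ with $u_kb=\mu_k$ and $u_kAq\ge g(q)$ for each generator $q$ of $C_k$. Equality holds on the support of $\omega_k$.

The following lemma is a quantitative counterpart of Lemma 4 in [9]. It uses Hoffman's theorem [3]: the distance from a point to the solution set of a consistent system $Mx\le a$ is at most the largest violation at that point, times a constant depending only on $M$.

**Lemma 1.** *There is a constant $K_1$ such that $\mu_k\le K_1G$, and $u_k$ can be chosen with $\|u_k\|_1\le K_1G$.*

*Proof.* The coordinates of the points of $P$ with respect to $d_1,\dots,d_n$ are bounded. Therefore $\mu_k\le\mu_0=O(G)$.

Let $A^0$ consist of the rows with $b_r=0$, and write the other constraints as $A^1x\le b^1$. Let $t>0$, and let $x\in C_k$ satisfy $Ax\le b+t\mathbf 1$. Write $x=D\lambda+y$, where the columns of $D$ are the initial generators of $C_k$, $\lambda\ge0$, and $y$ is a nonnegative combination of inserted generators. Then $A^0y\le0$. Hence the system

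$$A^0D\lambda'\le-A^0y,\qquad\lambda'\ge0$$

has the solution $0$, and $\lambda$ violates it by at most $t$. There are finitely many possible matrices $D$. So Hoffman's theorem gives a solution $\lambda'$ with $\|\lambda-\lambda'\|_1\le Ht$, for a constant $H$.

The point $x'=D\lambda'+y\in C_k$ satisfies $A^0x'\le0$ and $A^1x'\le(1+H't)b^1$, for a constant $H'$. Thus $x'/(1+H't)\in P\cap C_k$, and

$$\ell_k(x)\le(1+H't)\mu_k+GHt\le\mu_k+K_1Gt$$

for a suitable $K_1$.

Now let $u^t$ be an optimal dual solution of the subproblem with right-hand side $b+t\mathbf 1$. Then $u^tb+t\|u^t\|_1\le\mu_k+K_1Gt$. Weak duality for the original subproblem gives $u^tb\ge\mu_k$, so $\|u^t\|_1\le K_1G$. Any accumulation point of $u^t$ as $t\to0$ is the required $u_k$. □

*Proof of Theorem 1.* Put $\Delta(x)=b-Ax$. For $j\ge k$ we have $u_kA\omega_j\ge\ell_k(\omega_j)\ge\mu_j$, and so

$$u_k\Delta(\omega_j)\le\mu_k-\mu_j.\tag{4}$$

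Split the sequence into the steps with $\mu_k\ge2$ and those with $\mu_k<2$. Put $\vartheta=1/2$ in the first part and $\vartheta=1-\theta$ in the second. Suppose that step $k$ removes the inserted generator $\omega_i$. By complementary slackness and (3),

$$u_k\Delta(\omega_i)=\mu_k-g(\omega_i)\ge\vartheta\mu_k.$$

Hence some row $r$ has $u_{k,r}\Delta_r(\omega_i)\ge\vartheta\mu_k/m$. We assign this row to the pair $(i,k)$. Lemma 1 and (4) give

$$\Delta_r(\omega_i)\ge\frac{\vartheta}{mK_1G},\qquad
\Delta_r(\omega_j)\le\frac m\vartheta\Big(1-\frac{\mu_j}{\mu_k}\Big)\Delta_r(\omega_i)\quad(j\ge k).\tag{5}$$

Cut each part into blocks of $(m+1)(n+1)$ steps, leaving at most one incomplete block. Let $\eta=\vartheta^2/(2m^2)$. Call a block *slow* if its last value of $\mu$ is at least $1-\eta$ times its first. The number of blocks that are not slow is at most $8m^2\ln(K_1G)$ in the first part, and at most a constant in the second.

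Among any $n+1$ consecutive steps, two exchange the generator in the same position. So these steps contain a pair $(i,k)$ as above. A block therefore contains pairs $(i,k)$ and $(i',k')$, with $i<k<i'<k'$, that are assigned the same row $r$. If the block is slow, two applications of (5) give

$$\Delta_r(\omega_j)\le\frac m\vartheta\Delta_r(\omega_{i'})\le\frac{m^2\eta}{\vartheta^2}\Delta_r(\omega_i)=\frac12\Delta_r(\omega_i)\qquad(j\ge k').$$

Thus the values $\Delta_r(\omega_i)$ attached to successive slow blocks with the same row $r$ decrease by a factor of at least two. They are bounded above by a constant and below by (5). Hence each part has at most $m\log_2G+O(1)$ slow blocks.

The total number of steps is therefore at most

$$(m+1)(n+1)(8m^2+3m)\ln G+O(1)\le30m^3n\ln G+K.$$

If $C_0$ is admissible, then $G(\varepsilon)\le G(0)<\infty$. Since a cone has at most $n$ children, (a) follows. In general, concavity gives $f(td_j)\ge tf(d_j)$ for $0\le t\le1$, so $G(\varepsilon)=O(1/\varepsilon)$. A basic solution has at most $m$ generators in its support, and (b) follows. □

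*Proof of Observation 1.* We may assume $P\cap C\ne\{0\}$. Let $x$ be a point of largest Euclidean norm in $P\cap C$. Then $x\in P^+$. Each unit generator $q_j$ of $C$ is within $2\alpha$ of $x/\|x\|$. If $\alpha$ is small, uniform continuity on compact sets gives $f(\|x\|q_j/\theta)>0$, and so $g(q_j)\le\theta/\|x\|$.

Every point $y=\sum\lambda_jq_j$ of $P\cap C$ satisfies $(1-\alpha)\sum\lambda_j\le\|y\|\le\|x\|$. Therefore $\ell_C(y)\le\theta/(1-\alpha)$, which is at most one if $\alpha\le1-\theta$. □

## Appendix B. Proof of Theorem 2

Phase II is finite for $\varepsilon>0$ by Theorem 4 of [9]. Since the origin is a global minimizer, every generated cone with $\mu>1$ is eventually subdivided. The first lemma lets us follow a single face.

**Lemma 2.** *Let $F$ be a face of a generated cone $C$, with $\mu(F)>1$. Then $C$, or one of its descendants, has $F$ as a face and is subdivided at an optimal solution of the subproblem of $F$.*

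*Proof.* Since $\ell_C=\ell_F$ on $F$, we have $\mu(C)\ge\mu(F)>1$, so $C$ is subdivided. If $\omega(C)\in F$, this point is optimal for $F$. Otherwise its support contains a generator outside $F$, and the child in which that generator is exchanged still has $F$ as a face. We repeat the argument with this child. By finiteness, the first case eventually occurs. □

Next we study linear programs of the form

$$\max\Big\{\sum_jc_j\lambda_j:\ \sum_j\lambda_js^j\ge0,\ \sum_jh_j\lambda_j\le1,\ \lambda\ge0\Big\},\tag{6}$$

with *columns* $(c_j,s^j,h_j)\in\mathbb R\times\mathbb R^4\times\mathbb R$. Distances are measured in the maximum norm.

**Lemma 3.** *For each $\xi>0$ there is $\delta_0(\xi)\in(0,1]$ with the following property. Let $\rho\in[3,5]$ and $v=\rho/(12+\rho)$. Suppose that the columns of (6) are, each up to an error of at most $\delta_0(\xi)$:*

- *four columns $Z_i=(1,w_i,0)$, $i=0,\dots,3$;*
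- *a nonempty group $Y_0$ of columns $(0,\rho e_0,1)$;*
- *a nonempty group $Y_1$ of columns $(0,e_1,1)$;*
- *a possibly empty group $Y_2$ of columns $(0,\tau e_2,1)$, where $\tau\in[0,1]$ may depend on the column.*

*Suppose also that $s^j_3\ge0$ for $Z_0$ and for all columns in the groups. Then the optimal value is at least $1/6$, and every optimal solution satisfies:*

*(a) it uses both $Y_0$ and $Y_1$, and uses none of $Z_1$, $Z_3$, $Y_2$;*

*(b) $\sum_j\lambda_js^j=v'e_2$, where $v'>0$ and $|v'-v|\le\xi$.*

*Proof.* First suppose that there are no errors and that each group has at most one column. Give the weights $v$, $12v/\rho$, $v$ to $Z_0$, $Y_0$, $Y_1$. This solution is feasible, has value $v$, and has slack vector $ve_2$.

The dual problem minimizes $\mu$ over $u,\mu\ge0$, subject to $\rho u_0\le\mu$, $u_1\le\mu$, $\tau u_2\le\mu$ (if $Y_2$ is present), and

$$12u_i+u_{i+1}-u_{i+2}\ge1\qquad(i=0,\dots,3).$$

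The dual feasible solutions complementary to our primal solution are exactly

$$\mu=v,\qquad u=(v/\rho,\ v,\ 0,\ u_3),\qquad 1+v/\rho\le u_3\le12v-1.\tag{7}$$

The interval for $u_3$ contains $[16/15,\,7/5]$. So our primal solution is optimal, and (7) describes all optimal dual solutions. For $u_3=5/4$ the dual constraints of $Z_1,Z_2,Z_3,Y_2$ are strict. Rows 0 and 1 and the constraint $\sum h_j\lambda_j\le1$ must be tight, and they determine the remaining three weights. Hence the primal optimum is unique.

Every solution in (7) has the following properties:

> (∗) $u_0,u_1,u_3>0$; the dual constraints of $Z_3$ and $Y_2$ are strict; and at least one of the dual constraints of $Z_1,Z_2$ is strict.

Now suppose that the lemma fails for some $\xi$. Take counterexamples with errors tending to zero, each with an offending optimal solution. Replace each nonempty group by the average of its columns, weighted by that solution, or by any one member if the group is unused. The assumptions are preserved, and the resulting solution is optimal and still offending. So we may assume that each group has at most one column. Passing to a subsequence, we may also assume that the data converge to those of an error-free problem.

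The primal solutions are bounded. Indeed, for small errors the sum of the four rows shows that the total weight on the $Z_i$ is at most the total weight on the groups. The constraint $\sum h_j\lambda_j\le1$ then bounds the latter.

The optimal dual solutions are bounded as well. This is because the weights $1/20,\ 1/100,\ 1/3,\ 1/3$ on $Z_0,Z_1,Y_0,Y_1$ satisfy all five constraints of the limit problem strictly.

Along a further subsequence, the primal and dual solutions converge to optimal solutions of the limit problem. Hence, eventually:

- property (∗) holds;
- both $Y_0$ and $Y_1$ are used;
- the optimal value and the slack of row 2 are as close to $v\ge1/5$ as we wish.

By (∗), rows 0, 1 and 3 are tight, $Z_3$ and $Y_2$ are unused, and $Z_1$ and $Z_2$ are not both used. Apart from $Z_3$, only $Z_2$ has a negative entry in row 3, while $Z_1$ has a positive one. Since this row is tight, using $Z_1$ would force the use of $Z_2$. So $Z_1$ is unused. Thus all conclusions of the lemma hold, a contradiction. □

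*Proof of Theorem 2.* We define classes of points and show that a subdivision combines two consecutive classes into the next one. Then we count cones.

*Step 1: classes and stages.* Class 0 is $\{y_1\}$ and class 1 is $\{y_2,\dots,y_\nu\}$. For $t\ge2$, class $t$ consists of the points $y\in P$ with

$$hy=1,\qquad s(y)=e_t/p,\qquad p\in I_t.$$

The intervals $I_t\subset[1,\infty)$ will be chosen below. We call $p$ the *price* of $y$. All points of all classes lie in $P$, so they satisfy $g\le1$.

Let $F_0=\operatorname{cone}\{z_0,\dots,z_3,y_1,\dots,y_\nu\}$. A face $F\subset F_0$ of a generated cone is *of stage $t$* if its generators are $z_0,\dots,z_3$ and $\nu$ points of classes $t,t+1,t+2$, with both classes $t$ and $t+1$ present. In particular, $F_0$ is of stage 0. By assumption 3, the subproblem of such a face has the form (6). Put

$$T=\lfloor\log_5(\delta\chi/\varepsilon)\rfloor.$$

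We choose $\delta$ and the intervals so that the following holds.

**Claim.** *For small $\varepsilon$ and $0\le t<T$, each face $F$ of stage $t$ has $\mu(F)>1$. Every optimal solution of its subproblem is of class $t+2$, and its support meets both class $t$ and class $t+1$.*

*Step 2: scaling.* Let $z$ be one of the $z_i$ and put $a=1/g_\varepsilon(z)$. Then $-\varepsilon=f(az)\le af'(0;z)$, and $f'(0;z)<0$. So $a\to0$ as $\varepsilon\to0$, and

$$\varepsilon g_\varepsilon(z)=-f(az)/a\to-f'(0;z).$$

Given a face of stage $t<T$ and a number $M\in[1,5^t]$, we rescale its subproblem. We multiply the four rows by $M$, replace $z_i$ by $z_i/M$, and multiply the objective by $M\varepsilon/\chi$. The column of $z_i$ becomes

$$\big(\varepsilon g(z_i)/\chi,\ s(z_i),\ hz_i/M\big),$$

which is within $2\delta$ of $(1,w_i,0)$ for small $\varepsilon$. The column of any other generator $y$ becomes $(M\varepsilon g(y)/\chi,\ Ms(y),\ 1)$, and its first entry lies in $[0,\delta]$.

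Finally, we subtract $t$ from the indices of the rows and of the $z_i$. Classes $t,t+1,t+2$ then play the roles of $Y_0,Y_1,Y_2$, and the sign condition of Lemma 3 holds. Whenever that lemma applies and $\delta<1/6$, we get

$$\mu(F)\ge\frac{\chi}{6M\varepsilon}\ge\frac1{6\delta}>1.$$

Moreover, every optimal solution $\omega$ then has the required support, satisfies $h\omega=1$, and has $s(\omega)=e_{t+2}/p$ with $p=M/v'$. It remains to ensure that the lemma applies and that $p\in I_{t+2}$.

*Step 3: stages 0 and 1.* Put

$$\zeta=\delta_0(1)/5,\qquad p_2=4/\sqrt{1+\zeta},\qquad p_3=4p_2,\qquad I_3=[p_3,(1+\zeta)p_3].$$

The interval $I_3$ contains 16 in its interior.

At stage 1 take $M=4$ and $\rho=4$, so that $v=1/4$. Choose $\xi$ so that $|v'-1/4|\le\xi$ implies $4/v'\in I_3$. Then choose $I_2\subset[p_2,(1+\zeta)p_2]$, containing 4 in its interior, so that $|4/p-1|\le\delta_0(\xi)$ on $I_2$.

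At stage 0 take $M=1$ and $\rho=4$. Choose $\xi'$ so that $|v'-1/4|\le\xi'$ implies $1/v'\in I_2$.

If $4\delta\le\min\{\delta_0(\xi),\delta_0(\xi')\}$, Lemma 3 proves the Claim at both stages. None of these choices depends on the instance.

*Step 4: later stages.* Here we must prevent errors from accumulating. Let

$$\hat z_t=z_t+\frac{s_{t+3}(z_t)}{|s_{t+3}(z_{t+2})|}\,z_{t+2},$$

with the indices of the $z_i$ read modulo 4. Then $s_{t+3}(\hat z_t)=0$, $s(\hat z_t)=w_t+O(\delta)$ and $0\le h\hat z_t=O(\delta)$, with absolute constants. Define

$$\Psi_t(p,p')=\frac{|s_t(\hat z_t)|\,p+|s_{t+1}(\hat z_t)|\,p'+h\hat z_t}{s_{t+2}(\hat z_t)}.$$

For $t\ge2$ put

$$p_{t+2}=\Psi_t(p_t,p_{t+1}),\qquad I_{t+2}=[p_{t+2},(1+\zeta)p_{t+2}],\qquad\rho_t=p_{t+1}/p_t.$$

We have $\rho_2=4$. As long as $\rho_t\in[3.5,4.5]$ and $p_{t+1}\ge1$,

$$\rho_{t+1}=1+12/\rho_t+O(\delta).$$

The map $\rho\mapsto1+12/\rho$ sends $[3.5,4.5]$ into $[3.6,4.45]$. So, if $\delta$ is below an absolute constant, induction gives $\rho_t\in[3.5,4.5]$ and $1\le p_{t+1}\le5^t$ for all $t\ge2$.

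At stage $t\ge2$ take $M=p_{t+1}$ and $\rho=\rho_t$. The scaled slacks of classes $t$ and $t+1$ are within $5\zeta=\delta_0(1)$ of $\rho e_t$ and $e_{t+1}$. Those of class $t+2$ are $\tau e_{t+2}$ with $\tau\in[0,1]$. Hence Lemma 3 applies, provided $2\delta\le\delta_0(1)$.

By that lemma, an optimal solution $\omega$ uses only $z_t$, $z_{t+2}$ and classes $t,t+1$, and it has $s_{t+3}(\omega)=0$. The two classes contribute nothing to this row. Therefore

$$\omega=\beta\hat z_t+x+x',$$

where $x$ and $x'$ are nonzero nonnegative combinations of points of class $t$ and of class $t+1$, respectively.

We have $hx=p\,s_t(x)$ and $hx'=p's_{t+1}(x')$, where $p\in I_t$ and $p'\in I_{t+1}$ are weighted averages of prices. Since rows $t$ and $t+1$ are tight,

$$s_t(x)=\beta|s_t(\hat z_t)|,\qquad s_{t+1}(x')=\beta|s_{t+1}(\hat z_t)|.$$

So the price of $\omega$ is exactly $h\omega/s_{t+2}(\omega)=\Psi_t(p,p')$. The function $\Psi_t$ is affine with nonnegative coefficients, including its constant term. Hence

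$$p_{t+2}\le\Psi_t(p,p')\le(1+\zeta)p_{t+2}.$$

This proves the Claim.

*Step 5: counting.* Start from the face $F_0$ of $C_0$. For a face of stage $t<T$, the Claim and Lemma 2 provide a generated cone with two distinct children of the following kinds. In the first, a generator of class $t$ of the face is exchanged for one of class $t+2$. In the second, a generator of class $t+1$ is exchanged for one of class $t+2$.

We allow both moves, except that we never remove the last generator of class $t+1$. When class $t$ is exhausted, stage $t+1$ begins. Distinct sequences of moves that end at the beginning of stage $T$ separate at some subdivision, so they lead to distinct cones.

Let $W_t(i)$, for $1\le i\le\nu-1$, count the sequences that reach the beginning of stage $t$ with $i$ generators of class $t$. To begin stage $t+1$ with $j$ generators of class $t+1$, one makes $\nu-j$ moves. Exactly $i$ of them, including the last, are of the first kind. Thus

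$$W_{t+1}(j)=\sum_i\binom{\nu-1-j}{i-1}W_t(i).$$

The link between this binomial matrix and the Fibonacci numbers $\Phi_0=0,\Phi_1=1,\dots$ is classical [1]. Here $W_0(1)=1$ and $W_0(i)=0$ for $i>1$. The binomial theorem then gives, by induction,

$$W_t(i)=\Phi_t^{\,i-1}\Phi_{t+1}^{\,\nu-1-i}\qquad(0^0=1).$$

With $\varphi=(1+\sqrt5)/2$, we obtain

$$N(\varepsilon)\ge W_T(1)=\Phi_{T+1}^{\,\nu-2}\ge\varphi^{(T-1)(\nu-2)}.$$

Since $T=\log_5(1/\varepsilon)+O(1)$ and $\log_5\varphi>1/4$, the theorem follows. □

## Appendix C. Proof of Theorem 3

Scaling the rows of $B$ changes neither $P$ nor the positivity of the density. So we may assume $\pi=\mathbf 1$. Let $\delta<1/6$ be as in Theorem 2, and put $\delta'=\delta/\sigma$. Number the coordinates of $\mathbb R^\sigma$ from 0, and consider six sets of vectors $a\in\mathbb R^\sigma$.

- For $i=0,\dots,3$, the set $U_i$ is defined by three conditions. The first four entries of $\delta'a$ are at distance less than $\delta'$ from $w_i$. The entry with index $i+3$ (modulo 4) is positive. The last $\sigma-4$ entries of $a$ lie in $(0,1)$.
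- The sets $V_0$ and $V_1$ consist of the positive vectors whose first four entries are at distance less than $\delta$ from $4e_0$ and from $e_1$, respectively.

These sets are disjoint, open and nonempty. Hence each has probability at least some $p_*>0$, independent of $n$. By the Chernoff bound, with probability at least $1-6\exp(-p_*n/8)$, each contains at least $p_*n/2$ columns of $B$. Suppose that this event occurs. Then $B$ has a positive column, so $P$ is full-dimensional.

Let $z_i$ be $\delta'$ times the unit vector of a column in $U_i$. Let $y_1$ be the unit vector of a column in $V_0$, and let $y_2,\dots,y_\nu$ be those of the columns in $V_1$. Assumptions 1–3 of Theorem 2 hold. The entries of $w_i$ sum to $-12$, so

$$|f'(0;z_i)+12|=|\mathbf 1Bz_i+\bar cz_i+12|\le(\sigma+1)\delta'\le12\delta.$$

Thus assumption 4 holds with $\chi=12$. Since $\nu\ge p_*n/2$, Theorem 2 gives the lower bound, with the stated probability, for $\kappa=p_*/10$ and large $n$.

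The upper bound follows from Theorem 1(b) with $m=\sigma+1$ and $\kappa'=31m^3\ln m$. □

## Appendix D. Proof of Theorem 4

Adding zero rows if necessary, we assume $\sigma=3$. At each step $h\omega_k=1$. Duality gives $u_k\in\mathbb R^3_+$ with $u_kB\omega_k=0$ and

$$g(q)+u_kBq\le\mu_k\,hq\tag{8}$$

for each generator $q$ of $C_k$, with equality on the support of $\omega_k$. In particular,

$$u_kBq=\mu_k-g(q)>0\quad\text{for each inserted }q\text{ in the support of }\omega_k.\tag{9}$$

Since $\omega_k$ is basic, the size of its support plus the number of positive entries of $B\omega_k$ is at most four. The support has at least two elements, since otherwise $\mu_k=g(\omega_k)\le1$. Hence $B\omega_k$ has at most two positive entries.

Call an inserted generator $q$ *simple of type $r$* if the only positive entry of $Bq$ is in row $r$. Call all other generators, including the initial ones, *special*.

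**Lemma 4.** *At most $2n^2+4n$ steps insert or remove a special generator.*

*Proof.* By (9), an inserted generator with $Bq=0$ is never removed. So at most $n$ such generators are inserted.

Now suppose that $B\omega_k$ has two positive entries. The support of $\omega_k$ then consists of the removed generator $q$ and one other generator $a$. At most $n$ such steps have $q$ initial. In the others, $q=\omega_i$ for some $i<k$.

In that case, (9) and $u_kB\omega_k=0$ give $u_kBa<0$. So $a$ is initial, and equality in (8) yields $g(a)>\mu_k\,ha$. On the other hand, $u_iBq=0$ and $u_iB\omega_k\ge0$, so $u_iBa\ge0$. Since $a$ is also a generator of $C_i$, (8) yields $g(a)\le\mu_i\,ha$.

Let $j(a)$ be the first index $j$ with $g(a)>\mu_j\,ha$. Since $\mu_j\,ha$ is nonincreasing in $j$, we have $i<j(a)\le k$. Thus $q$ is a generator of $C_{j(a)}$. There are $n$ choices for $a$ and then $n$ choices for $q$, so there are at most $n^2$ such steps.

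Altogether, at most $n^2+2n$ special generators are inserted. Those removed are either initial or have two positive slacks, so at most $n^2+2n$ are removed. □

**Lemma 5.** *A run of consecutive steps, each of which removes a simple generator and inserts a simple generator, has length at most $4n^2+4n$.*

*Proof.* The special generators do not change during the run. Let step $k$ *create* type $r$, meaning that $\omega_k$ is of type $r$. Then $u_{k,r}=0$. We say that the step *consumes* the types of the simple generators in its support. By (9), $u_k$ is positive in the rows of these types, so they differ from $r$.

Let $x_k$ be the part of $\omega_k$ carried by the special generators. Then $Bx_k$ is positive in row $r$, negative in the rows of the consumed types, and zero in any remaining row. For any step $j$ of the run, compare (8) at step $j$ with the equalities at step $k$. This gives

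$$(u_j-u_k)Bx_k\le(\mu_j-\mu_k)\,hx_k.\tag{10}$$

*Case I: step $k$ consumes a single type $r'$.* If a later step $j$ of the run created type $r'$, then $u_{j,r'}=0$. The left side of (10) would be positive and the right side nonpositive. So type $r'$ is never created again in the run. Each step that consumes only $r'$ removes a generator of this type. Hence there are at most $n$ such steps for each type, and at most $3n$ steps in Case I.

*Case II: step $k$ consumes two types.* The support has at most three elements, so $x_k$ is a multiple of a single special generator. Let $k<j$ be Case II steps that create different types $r$ and $r'$, and let $r''$ be the third type. Rescale $x_k$ and $x_j$ so that $(Bx_k)_{r''}=(Bx_j)_{r''}=-1$. Adding (10) to the same inequality with $j$ and $k$ interchanged gives

$$(u_j-u_k)B(x_k-x_j)\le(\mu_k-\mu_j)(hx_j-hx_k).$$

On the left, both factors are positive in row $r$ and both are negative in row $r'$, while row $r''$ contributes zero. Since $\mu_k\ge\mu_j$, it follows that $hx_j>hx_k$.

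If a Case II step after $j$ used the same special generator as step $k$, it would create type $r$. The same argument would then give $hx_k>hx_j$, which is impossible. So whenever the created type changes between successive Case II steps, one special generator is excluded from all later Case II steps of the run. There are therefore at most $n$ such changes.

These changes and the Case I steps divide the Case II steps into at most $4n+1$ groups of consecutive steps, each group creating a single type. Every step in a group increases the number of generators of that type, so a group has at most $n$ steps. The length of the run is at most $3n+n(4n+1)$. □

*Proof of Theorem 4.* By Lemmas 4 and 5, a nested sequence has at most

$$(2n^2+4n+1)(4n^2+4n+1)\le8(n+1)^4$$

steps. Each cone has at most four children, so $N(\varepsilon)\le4^{8(n+1)^4+1}$. □

## References

1. Carlitz, L. (1965): The characteristic polynomial of a certain matrix of binomial coefficients. Fibonacci Quart. **3**, 81–89
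2. Hall, J.A.J., McKinnon, K.I.M. (2004): The simplest examples where the simplex method cycles and conditions where EXPAND fails to prevent cycling. Math. Program. **100**, 133–150
3. Hoffman, A.J. (1952): On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265
4. Horst, R., Tuy, H. (1993): Global Optimization: Deterministic Approaches, 2nd edn. Springer
5. Jaumard, B., Meyer, C. (1998): A simplified convergence proof for the cone partitioning algorithm. J. Glob. Optim. **13**, 407–416
6. Jaumard, B., Meyer, C. (2001): On the convergence of cone splitting algorithms with ω-subdivisions. J. Optim. Theory Appl. **110**, 119–144
7. Kearfott, R.B. (1978): A proof of convergence and an error bound for the method of bisection in $\mathbb R^n$. Math. Comp. **32**, 1147–1153
8. Kuno, T., Ishihama, T. (2015): A convergent conical algorithm with ω-bisection for concave minimization. J. Glob. Optim. **61**, 203–220
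9. Locatelli, M. (1999): Finiteness of conical algorithms with ω-subdivisions. Math. Program. **85**, 593–616
10. Locatelli, M., Raber, U. (2000): On convergence of the simplicial branch-and-bound algorithm based on ω-subdivisions. J. Optim. Theory Appl. **107**, 69–79
11. Locatelli, M., Raber, U. (2000): Finiteness result for the simplicial branch-and-bound algorithm based on ω-subdivisions. J. Optim. Theory Appl. **107**, 81–88
12. Marshall, K.T., Suurballe, J.W. (1969): A note on cycling in the simplex method. Naval Res. Logist. Quart. **16**, 121–137
13. Thoai, N.V., Tuy, H. (1980): Convergent algorithms for minimizing a concave function. Math. Oper. Res. **5**, 556–566
14. Tuy, H. (1964): Concave programming under linear constraints. Sov. Math. **5**, 1437–1440
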